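# Time-uniform filtering of bounded ergodic signals without filter stability: A heavy-tailed convolution approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampled convolution filter of Rossi and Vila is shown to converge to the optimal filter uniformly in time, in mean over the observations, for every stationary, uniquely ergodic signal with a Hölder transition density on a compact set. The observation equation is time-homogeneous but otherwise arbitrary. Its noise may be null, and the optimal filter need not forget its initial condition. The state kernel is taken with sufficiently heavy polynomial tails and the observation kernel with compact support. The bandwidths obey one condition, which can be met for every such system. On a noise-free example, the number of particles that this condition demands is necessary up to a logarithmic factor. On the same example, a Gaussian state kernel with a polynomially small bandwidth makes the filter collapse onto one of two equally likely modes. No convergence rate is claimed.

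## 1. Introduction

A particle filter is run over a long observation record with a fixed number of particles, so its errors must not accumulate. The standard explanation of why they do not is *filter stability*: the optimal filter forgets its initial condition, and therefore forgets old approximation errors as well.

This principle goes back to (Del Moral & Guionnet, 2001), who assume a mixing signal. It was applied to regularized filters by (Le Gland & Oudjane, 2004). The mixing assumption has since been relaxed by (Whiteley, 2013), (Douc & al., 2014) and (Del Moral & Gerber, 2026). In (van Handel, 2009), convergence in time average is obtained for ergodic signals observed through a strictly positive likelihood, under continuity and tightness conditions. All these results use a likelihood, and all rest on some form of filter stability.

Both can be missing when the observation noise is null. The example of (Kaijser, 1975) shows that the filter of an ergodic four-state chain may then remember its initial condition for ever; see also (Baxendale & al., 2004) and (Chigansky & van Handel, 2010). Particle filters that need no likelihood were proposed by (Del Moral & al., 2001), (Rossi & Vila, 2006) and (Jasra & al., 2012). Filters for linear observations with null noise are constructed in (Zhumekenov & al., 2026).

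The Resampled-Convolution Filter (R-CF) of (Rossi & Vila, 2006) smooths both the simulated states and the simulated observations. It was motivated by two failures of ordinary particle filters: null or small observation noise, and divergence in long time. The theorems of that paper do not reach either case. They assume densities, which excludes null noise, and the error bound at time $t$ carries a factor $2^t-1$.

We prove that the R-CF overcomes both failures at once, for stationary, uniquely ergodic signals with a Hölder transition density on a compact set. The algorithm is unchanged; only its kernels and bandwidths are prescribed. Nothing is assumed on the observation function or its noise, and the optimal filter may be unstable. To our knowledge, no earlier time-uniform theorem for a recursive particle filter covers unstable filters.

The mechanism is different from stability. A heavy-tailed kernel moves a few particles far away at each step. These moves make the algorithm forget its past, but they also introduce a bias of the same order, so a perturbation bound does not give a vanishing error. We show that, by the ergodic theorem, this bias asymptotically multiplies the unnormalized filter by a scalar. Normalization then removes it.

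Section 2 sets out the filtering context. Section 3 gives the algorithm and its convergence properties. Section 4 shows on an example why the tails are needed. Kernel estimates are collected in Appendix A and the remaining proofs in Appendix B.

## 2. The filtering context

Consider the system

$$x_t=f(x_{t-1},\xi_t)\in\mathbb R^d,\qquad y_t=h(x_t,\eta_t)\in\mathbb R^q. \tag{1}$$

The functions $f,h$ are Borel. The noises $(\xi_t)$ and $(\eta_t)$ are i.i.d. sequences, independent of each other and of $x_0\sim\pi_0$. The optimal filter $\pi_t$ is the law of $x_t$ given $y_{1:t}$.

Assumptions:

- **(H1)** There is a compact set $S\subset\mathbb R^d$ of positive volume, with uniform law $\nu$, such that $f(x,\xi_t)$ has law $p(x,x')\nu(dx')$ for every $x\in\mathbb R^d$. The function $p$ is bounded and $\beta$-Hölder on $\mathbb R^d\times S$, with $0<\beta\le1$.
- **(H2)** The signal has exactly one invariant probability $\lambda$.

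The density $p$ may vanish on large sets, and the signal may be periodic or have transient states.

We also write $\lambda$ for the $\nu$-density of $\lambda$. The *predictor* $\bar u_t$ is the $\nu$-density of $x_t$ given $y_{1:t-1}$. For functions on $S$ we put $\|v\|=\int|v|\,d\nu$. Since $\pi_t$ may be singular, measures are compared in the norm

$$\|\mu\|_*=\sup\{|\mu(\psi)|:\ |\psi|\le1,\ |\psi(x)-\psi(x')|\le|x-x'|^\beta\},$$

which metrizes weak convergence of probabilities.

## 3. The R-CF filter with a heavy-tailed kernel

### 3.1. Algorithm

The filter uses $n$ particles, kernels $K^x,K^y$ and bandwidths $a_n,b_n>0$. Let $K^x_a(z)=a^{-d}K^x(z/a)$.

- For $t=0$, put $p_0^n=\pi_0$.
- For $t\ge1$:
  1. *Resampling.* Draw $n$ independent points from $p^n_{t-1}$.
  2. *Evolution.* Apply (1) to each point with fresh noises, obtaining $(\tilde x^i_t,\tilde y^i_t)$, $i\le n$.
  3. *Estimation.* Put

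$$p^n_t(x)=\sum_{i=1}^n w^i_t\,K^x_{a_n}(x-\tilde x^i_t),\qquad w^i_t\propto K^y\Big(\frac{y_t-\tilde y^i_t}{b_n}\Big),\qquad \sum_iw^i_t=1. \tag{2}$$

If all the kernel values vanish, we take $w^i_t=1/n$. The estimated predictor is $u^n_t=\int p^n_{t-1}(dx)\,p(x,\cdot)$.

Assumptions on the kernels:

- **(K1)** $K^x$ is a continuous, strictly positive probability density, and $|z|^{d+\alpha}K^x(z)$ has a finite positive limit at infinity, for some $0<\alpha<\beta$. A Student density with $\alpha$ degrees of freedom is an example.
- **(K2)** $K^y\ge0$ is bounded, vanishes outside the unit ball, and is bounded away from zero near the origin.

The observation equation enters only through the error of one kernel regression. Let $X\sim\nu$ and $Y=h(X,\eta)$, with $\eta$ an independent observation noise. Let $\varphi$ be the law of $Y$, and $\nu_y$ the law of $X$ given $Y=y$. Define

$$D_n(y)=\mathbb E\,K^y\Big(\frac{y-Y}{b_n}\Big),\qquad \nu^n_y(\psi)=\frac1{D_n(y)}\,\mathbb E\Big[\psi(X)K^y\Big(\frac{y-Y}{b_n}\Big)\Big].$$

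By (K2), $D_n>0$ on the support of $\varphi$. The regression error is the sum of a bias and a variance:

$$\omega_n(y)=\|\nu^n_y-\nu_y\|_*+\min\Big(1,\frac1{nD_n(y)}\Big),\qquad \omega_n=\int\omega_n(y)\,\varphi(dy). \tag{3}$$

The bandwidth condition is

$$a_n\to0,\qquad \omega_n\,|\log a_n|^{2+d/\beta}=o(a_n^\alpha). \tag{4}$$

**PROPOSITION 3.1 (admissible bandwidths).** *Assume (K2), $0<\alpha<\beta$, $b_n\to0$ and $nb_n^q\to\infty$.*

*(i) For every $h$ and every noise law, $\omega_n\to0$. Hence (4) holds if $a_n\to0$ slowly enough, for instance with $a_n=\omega_n^{1/(2\alpha)}$.*

*(ii) Suppose that $\varphi$ has bounded support and that $\|\nu_y-\nu_z\|_*\le C|y-z|^\beta$ for $y,z$ in a set of full $\varphi$-measure. Then $\omega_n=O(b_n^\beta+1/(nb_n^q))$. In particular, (4) holds for a common bandwidth $a_n=b_n=h_n$ as soon as $nh_n^{d+q}\to\infty$.*

The last condition is implied by the bandwidth conditions that (Rossi & Vila, 2006) use for convergence at a fixed time.

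### 3.2. Convergence properties

Expectations are taken over both the simulated variables and the observations.

**THEOREM 3.1 (time-uniform convergence).** *Assume (H1), (H2), (K1), (K2), (4) and $\pi_0=\lambda$. Then*

$$\lim_{n\to\infty}\ \sup_{t\ge1}\ \mathbb E\big[\,\|p^n_t-\pi_t\|_*+\|u^n_t-\bar u_t\|\,\big]=0. \tag{5}$$

**THEOREM 3.2 (time-uniform $L_1$-convergence).** *In addition to the assumptions of Theorem 3.1, suppose that $\nu_y\ll\nu$ for $\varphi$-almost every $y$, that $b_n\to0$, and that $na_n^db_n^q\to\infty$. Then $\pi_t$ has a Lebesgue density $p_t$, and*

$$\lim_{n\to\infty}\ \sup_{t\ge1}\ \mathbb E\int|p^n_t(x)-p_t(x)|\,dx=0.$$

The condition $\nu_y\ll\nu$ holds whenever a likelihood exists. That likelihood need not be positive, bounded or continuous.

The next result shows that the algorithm forgets its own initialization, even when the optimal filter does not. In particular, it does not need to know $\lambda$.

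**THEOREM 3.3 (forgetting).** *Under the assumptions of Theorem 3.1, start the algorithm from an arbitrary law $p_0^n$ instead of $\lambda$. Then*

$$\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \sup_{t\ge\tau a_n^{-\alpha}}\mathbb E\|p^n_t-\pi_t\|_*=0.$$

For a nonstationary start there is an exact criterion.

**THEOREM 3.4 (nonstationary start).** *Assume (H1), (H2), (K1), (K2), (4) and $\pi_0\ll\lambda$. Let $u_{1,t}$ be the predictor computed from the same observations $y_{1:t-1}$ with the prior $\lambda$. Then (5) holds if and only if $\mathbb E\|\bar u_t-u_{1,t}\|\to0$ as $t\to\infty$.*

### 3.3. Comments

For a stationary signal, an exact filter restarted from $\lambda$ on a long sliding window is uniformly accurate. This follows from martingale convergence, as in (Kunita, 1971). The R-CF has no window and never draws from $\lambda$ after initialization. Its long moves depend on the current, possibly wrong, particle positions. Theorem 3.3 says that, among the possibly many stationary solutions of the filtering recursion, it nevertheless finds the conditional law given the infinite past.

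Adding randomly placed particles to recover a lost signal is a familiar practical device (Fox & al., 1999). Here the convolution kernel supplies them.

The proofs of Theorems 3.1–3.4 use $\alpha<\beta$ only in Lemma A.2(a). If $K^x$ is symmetric and $p$ has bounded second derivatives in its first argument, second differences give that lemma for all $\alpha<2$. The Cauchy kernel is then allowed.

## 4. A case study: the tails are needed

The following system has null observation noise, and its observations hide a sign. It is a continuous version of an example of (Kochman & Reeds, 2006); see (Chigansky & van Handel, 2010, Example 3.3). Let $d=q$ and

$$z_t=\xi_t\,\mathrm{sign}(z_{t-1}+\xi'_t),\qquad x_t=(z_t,\xi''_t),\qquad y_t=(|z_t|,\xi''_t). \tag{6}$$

Here $\xi_t,\xi'_t,\xi''_t$ are independent and uniform on $[1,2]\cup[-4,-3]$, $[-\frac12,\frac12]$ and $[0,1]^{q-1}$ respectively. For $q=1$ the component $\xi''_t$ is absent.

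Take $S=\{z:|z|\in[1,2]\cup[3,4]\}\times[0,1]^{q-1}$. The transition density is $1+\mathsf s(z)\iota(z')$, where $\mathsf s(z)=\max(-1,\min(1,2z))$ and $\iota$ equals $1$ on $[1,2]\cup[-4,-3]$ and $-1$ elsewhere. So (H1) holds with $\beta=1$. From any starting point the law after two steps is exactly $\nu$, so (H2) holds with $\lambda=\nu$.

Let $\pi_0=\nu$. By symmetry, $\pi_t$ gives mass $\frac12$ to each of the two states compatible with $y_t$. The filter is unstable, because $|z_t|$ reveals whether the sign has changed: a known initial sign remains known. Theorem 3.1 and Proposition 3.1(ii) both apply.

**THEOREM 4.1 (necessary number of particles, and collapse).** *Consider (6) with $\pi_0=\nu$. Assume (K2), $b_n\to0$ and $nb_n^q\to\infty$. Let $K^x$ be the law of an arbitrary random vector $Z$, and put $j_n=\mathbb P(a_n|Z|>\frac12)$.*

*(i) If $\sup_t\mathbb E\|p^n_t-\pi_t\|_*\to0$, then $nb_n^qj_n\to\infty$.*

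*(ii) If $nb_n^qj_n\to0$, the weights concentrate on one sign:*

$$\lim_{n\to\infty}\liminf_{t\to\infty}\mathbb E\Big(\sum_iw^i_t\,\mathrm{sign}\,\tilde z^i_t\Big)^2=1,\qquad \liminf_{n\to\infty}\liminf_{t\to\infty}\mathbb E\|p^n_t-\pi_t\|_*\ge\tfrac12.$$

Under (K1) with $a_n\to0$, $j_n$ is of order $a_n^\alpha$. Thus $na_n^\alpha b_n^q\to\infty$ is necessary, and this matches the variance part of (4) up to the logarithm.

If $a_n=O(n^{-u})$ for some $u>0$, every kernel with a finite moment of order $1/u$ falls under (ii), by Markov's inequality. This includes Gaussian and compactly supported kernels. The filter without state smoothing, $Z=0$, also falls under (ii). The threshold is the balance between mutation and random drift known in population genetics (Wright, 1931).

## 5. Conclusion

For stationary signals satisfying (H1) and (H2), a suitably tuned convolution filter converges uniformly in time without observation noise and without filter stability. The choice of kernel, which (Rossi & Vila, 2006) left aside as a practical matter, can decide whether the filter converges in long time. Convergence rates, unbounded state spaces and signals without a transition density are not treated here.

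## Appendix

The letter $C$ denotes finite constants that depend only on the system and the kernels. Let $\kappa\ge1$ bound both $p$ and its Hölder constant. Every mixture of the densities $p(x,\cdot)$, in particular every predictor, obeys the same two bounds. Hölder functions on $S$ extend to $\mathbb R^d$ with the same bounds. We put $\varepsilon=a_n^\alpha$, and take $n$ large when needed.

## A. Elements of kernel estimation theory

The first lemma is the covering argument of (Devroye & Wagner, 1980) and (Spiegelman & Sacks, 1980).

**LEMMA A.1.** *Assume (K2) and $b_n\to0$.*

*(a) For every ball $B$ of radius $R$, $\int_B d\varphi/D_n\le C(1+R/b_n)^q$. Hence $\int\min(1,1/(N_nD_n))\,d\varphi\to0$ whenever $N_nb_n^q\to\infty$.*

*(b) $\int\|\nu^n_y-\nu_y\|_*\,\varphi(dy)\to0$. The same holds in total variation if $\nu_y\ll\nu$ for almost every $y$.*

*Proof.* (a) Let $B'$ be a ball whose diameter is a small enough fixed multiple of $b_n$. By (K2), $D_n\ge\varphi(B')/C$ on $B'$, so $\int_{B'}d\varphi/D_n\le C$. Cover $B$ by such balls. For the second claim, discard the complement of a large ball.

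(b) For $F$ with values in a separable Banach space, put
$$T_nF(y)=D_n(y)^{-1}\int K^y((y-z)/b_n)F(z)\,\varphi(dz).$$
By Fubini's theorem and (a) with $R=b_n$, the operators $T_n$ are uniformly bounded on $L_1(\varphi)$. We have $T_nF\to F$ for continuous, compactly supported $F$, hence by density for every integrable $F$. Apply this to $F(y)=\nu_y$. The probabilities on $S$ are compact for $\|\cdot\|_*$, and $L_1(\nu)$ is separable, so both norms are covered. ∎

*Proof of Proposition 3.1.* Part (i) follows from the lemma. In (ii), $\nu^n_y$ is an average of the $\nu_z$ with $|z-y|\le b_n$, so the bias is $O(b_n^\beta)$. Lemma A.1(a) bounds the variance term. With a common bandwidth, $\omega_n/h_n^\alpha=O(h_n^{\beta-\alpha}+h_n^{d-\alpha})$, and both exponents are positive. ∎

Smoothing by $K^x_{a_n}$ followed by one transition has the density

$$Q_n(x,x')=\int K^x_{a_n}(z)\,p(x+z,x')\,dz.$$

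**LEMMA A.2.** *Assume (H1), (H2), (K1) and $a_n\to0$.*

*(a) $Q_n=p+\varepsilon G_0+o(\varepsilon)$ uniformly on $S\times S$, for a bounded kernel $G_0$.*

*(b) Let $\gamma=\beta/(d+\beta)$. There are a continuous function $r\ge0$ on $S$ and a constant $c_0>0$ such that, for $x\in S$,*

$$Q_n(x,\cdot)\ge\varepsilon r,\qquad r\ge c_0\lambda,\qquad p(x,\cdot)\le Cr^\gamma.$$

*Proof.* (a) We have

$$\frac{Q_n-p}{\varepsilon}(x,x')=\int a_n^{-d-\alpha}K^x(z/a_n)\,[p(x+z,x')-p(x,x')]\,dz.$$

The first factor is at most $C|z|^{-d-\alpha}$ and converges pointwise to a multiple of that function. The bracket is bounded by $\kappa\min(1,|z|^\beta)$. Since $0<\alpha<\beta$, dominated convergence applies, uniformly in $(x,x')$.

(b) By (K1), $K^x_{a_n}(z)\ge c'\varepsilon$ for $|z|\le1+\mathrm{diam}\,S$, with $c'>0$. The first inequality therefore holds with
$$r=c'\int_{\mathrm{dist}(z,S)\le1}p(z,\cdot)\,dz.$$
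The second follows from $\lambda=\int\lambda(z)p(z,\cdot)\nu(dz)$ and $\lambda\le\kappa$. Finally, $p(z,x')\ge p(x,x')/2$ whenever $|z-x|^\beta\le p(x,x')/2\kappa$. Hence $r(x')\ge p(x,x')^{1+d/\beta}/C$. ∎

## B. Proofs

Section B.2 studies the exact filtering recursion with a perturbed transition, over times of order $1/\varepsilon$. Section B.3 controls the particles over the same times and shows that they recover from any configuration. Section B.4 combines the two. Assumptions (H1), (H2), (K1), (K2) and (4) are in force in B.1–B.5.

### B.1. Notation and basic identities

Let $\mathbb P$ be the law of the stationary system $(x_t,y_t)_{t\in\mathbb Z}$ together with the independent random numbers of the algorithm. By (H2), this system is ergodic. The initial law $p_0^n$ of the algorithm is arbitrary in B.1–B.4.

Let $\mathcal F_t$ be generated by the $y_s$ with $s<t$ and by the random numbers used before step $t$. For $s\le t$, let $u_{s,t}$ be the density of $x_t$ given $y_s,\dots,y_{t-1}$, so that $u_{t,t}=\lambda$. Let $u_t$ be the density of $x_t$ given all earlier observations, or equivalently given $\mathcal F_t$. These densities are equicontinuous. Martingale convergence on a countable dense subset of $S$ therefore gives

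$$\Delta_t(L):=\sup_{s\le t-L}\|u_{s,t}-u_t\|_\infty\longrightarrow0\quad\text{a.s. as }L\to\infty. \tag{7}$$

The law of $\Delta_t(L)$ does not depend on $t$.

Given $\mathcal F_t$, the pair $(x_t,y_t)$ has law $u_t(x)\nu_y(dx)\varphi(dy)$. In particular $\ell_t:=\nu_{y_t}(u_t)>0$ almost surely. For a bounded kernel $Q$ on $S\times S$, define linear operators acting on the right by

$$vA^Q_t(x')=\frac1{\ell_t}\int v(x)Q(x,x')\,\nu_{y_t}(dx),\qquad A^Q_{s,t}=A^Q_s\cdots A^Q_{t-1}.$$

We write $A$ for $A^p$ and $A^n$ for $A^{Q_n}$.

Let $v\ge0$ be an $\mathcal F_t$-measurable random function and let $Q\ge0$. Integration over $y_t$ cancels $\ell_t$ and gives

$$\mathbb E[vA^Q_t(x')\mid\mathcal F_t]\le\int v(x)Q(x,x')\,\nu(dx). \tag{8}$$

Call $Q$ *sub-Markov* if $Q\ge0$ and $\int Q(x,\cdot)\,d\nu\le1$. For such $Q$ and any $\mathcal F_s$-measurable $v$, iteration and telescoping give

$$\mathbb E\big[\|vA^Q_{s,t}\|\mid\mathcal F_s\big]\le\|v\|,\qquad \mathbb E\big[\|vA^Q_{s,t}-vA_{s,t}\|\mid\mathcal F_s\big]\le(t-s)\|Q-p\|_\infty\|v\|. \tag{9}$$

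A random function is $o_P(1)$ if its norm tends to zero in probability. By (9), an $\mathcal F_s$-measurable $o_P(1)$ remains $o_P(1)$ after applying $A^Q_{s,t}$.

For $0\le Q\le p$, put $\Pi^Q_{s,t}=\prod_{j=s}^{t-1}(Q/p)(x_j,x_{j+1})$. Let $\rho$ and $\psi$ be nonnegative random functions, measurable for $\mathcal F_s$ and $\mathcal F_t$ respectively. Bayes' formula reads

$$\int\psi\cdot(\rho u_s)A^Q_{s,t}\,d\nu=\mathbb E\big[\rho(x_s)\,\Pi^Q_{s,t}\,\psi(x_t)\mid\mathcal F_t\big]. \tag{10}$$

For $t=s+1$ this follows from the conditional law of $(x_s,y_s)$. The Markov property gives the general case by induction. In particular $u_sA_{s,t}=u_t$. Bayes' formula for the observations from time $s$ onwards gives

$$\lambda A_{s,t}=m_{s,t}u_{s,t},\qquad m_{s,t}:=\|\lambda A_{s,t}\|,\qquad \mathbb E[m_{s,t}\mid\mathcal F_s]\le1. \tag{11}$$

We use two elementary facts. First, let $\bar X$ be a conditional expectation of the arithmetic mean of nonnegative variables $X_j$. Then

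$$\mathbb P(\bar X<\theta/2)\le2\max_j\mathbb P(X_j<\theta). \tag{12}$$

Indeed, on the event on the left, a uniformly chosen $X_j$ is below $\theta$ with conditional probability at least $\frac12$. Second, for probability densities $u,u'$ and numbers $m,m'\ge0$,

$$\max(m,m')\,\|u-u'\|\le2\|mu-m'u'\|. \tag{13}$$

Since $\lambda\ge\lambda u_s/\kappa$, formula (10) gives $m_{s,t}\ge\kappa^{-1}\mathbb E[\lambda(x_s)\mid\mathcal F_t]$. As $\lambda(x_s)>0$ almost surely, (12) yields

$$\lim_{\theta\to0}\ \sup_{s\le t}\ \mathbb P(m_{s,t}<\theta)=0. \tag{14}$$

### B.2. Averaging of a small perturbation

A perturbation can put mass where $u_t$ vanishes. The following lemma controls that mass.

**LEMMA B.1 (domination).** *There is an integer $k$ with the following property. Whenever $j,L\ge0$ are integers and $t\ge s+jk+L$,*

$$1A_{s,t}\le W\,(u_t+\Delta_t(L))+R,$$

*where the variable $W\ge0$ and the function $R\ge0$ are $\mathcal F_t$-measurable, $\mathbb EW\le C$ and $\mathbb E\|R\|\le2^{-j}$.*

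*Proof.* Let $P$ be the signal transition and let $F=\{\lambda<1/4\kappa\}$, so that $\lambda(F)\le1/4\kappa$. The Cesàro means of $\nu P^i$ have bounded, equicontinuous densities, and their limit points are invariant. By (H2) they converge to $\lambda$ in $L_1(\nu)$. Hence $\nu P^{k-1}(F)\le1/2\kappa$ for some $k\ge2$.

For every $v\ge0$ we have $vA_t\le\kappa\|vA_t\|$ pointwise. So $v=1A_{s,s+k-1}$ satisfies $v\le4\kappa^2\|v\|\lambda+1_Fv$. One more step gives

$$1A_{s,s+k}\le W_s\,\lambda A_{s+k-1}+\theta_s\cdot1,\qquad W_s=4\kappa^2\|v\|,\quad\theta_s=\kappa\|(1_Fv)A_{s+k-1}\|.$$

By (8), $\mathbb E[W_s\mid\mathcal F_s]\le4\kappa^2$ and $\mathbb E[\theta_s\mid\mathcal F_s]\le\frac12$.

Put $\Theta_i=\prod_{l<i}\theta_{s+lk}$ and $s_i=s+(i+1)k-1$. Iterating $j$ times and using (11), we obtain

$$1A_{s,t}\le\sum_{i<j}\Theta_iW_{s+ik}\,m_{s_i,t}\,u_{s_i,t}+\Theta_j\,1A_{s+jk,t}.$$

Here $u_{s_i,t}\le u_t+\Delta_t(L)$. The coefficient of $u_{s_i,t}$ has mean at most $4\kappa^22^{-i}$, and the last term has mean norm at most $2^{-j}$. ∎

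The next two statements are in the spirit of the stochastic ergodic theorem (Krengel, 1985) and of the averaging theorem of (Kurtz, 1973). We prove them directly.

**LEMMA B.2 (averaging).** *For every bounded kernel $G$ there is a number $c(G)$, linear in $G$, such that*

$$V_L:=\frac1L\sum_{t=0}^{L-1}u_tA^G_tA_{t+1,L}=c(G)\,u_L+o_P(1)\qquad(L\to\infty).$$

*For $G(x,x')=\lambda(x')$, this number, written $c(\lambda)$, is positive.*

*Proof.* The number $c(G)$ is unique if it exists, so by linearity we may assume $0\le G\le1$. The functions $g_t=u_{t-1}A^G_{t-1}$ form a stationary sequence with $0\le g_t\le1$, and $V_L=L^{-1}\sum_{t=1}^Lg_tA_{t,L}$.

*The set where $u_L=0$.* Fix $j$ and $L'$. Apply Lemma B.1 to the terms with $t\le L-jk-L'$, and (9) to the others. This gives

$$\|1_{\{u_L=0\}}V_L\|\le\bar W\Delta_L(L')+\bar R,\qquad\mathbb E\bar W\le C,\quad\mathbb E\bar R\le2^{-j}+\frac{jk+L'}L.$$

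Let $L\to\infty$ and then $j,L'\to\infty$. By (7), the left side tends to zero in probability.

*The set where $u_L>0$.* For $i\ge0$, define a stationary sequence of functions by
$$\rho^i_tu_t=1_{\{u_t>0\}}\,g_{t-i}A_{t-i,t},$$
with $\rho^i_t=0$ where $u_t=0$. Put $\mu_i=\mathbb E\rho^i_t(x_t)=\mathbb E\|\rho^i_tu_t\|\le1$.

For $L\ge t$, the function $(\rho^i_tu_t)A_{t,L}$ is at most $g_{t-i}A_{t-i,L}$. By (10), it vanishes almost everywhere on $\{u_L=0\}$ and has mean norm $\mu_i$. Hence $\mu_i$ is nondecreasing, with a limit $c(G)$, and

$$\mathbb E\big\|1_{\{u_L>0\}}\,g_{t-i}A_{t-i,L}-(\rho^i_tu_t)A_{t,L}\big\|\le c(G)-\mu_i.$$

Averaging over $t$ and using (10) again,

$$\mathbb E\|1_{\{u_L>0\}}V_L-c(G)u_L\|\le2(c(G)-\mu_i)+\frac iL+\mathbb E\Big|\frac1L\sum_{t=i+1}^L\rho^i_t(x_t)-\mu_i\Big|.$$

The last term tends to zero as $L\to\infty$, by the $L_1$ ergodic theorem. Letting $i\to\infty$ proves the convergence.

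For $G=\lambda$ we have $g_t=\lambda$. Since $\mathbb Eu_0=\lambda$,
$$c(\lambda)\ge\mathbb E\int_{\{u_0>0\}}\lambda\,d\nu\ge\kappa^{-1}\int\lambda^2\,d\nu>0.\qquad∎$$

**PROPOSITION B.3.** *Let $Q$ be a sub-Markov kernel depending on $n$, with $Q=p+\varepsilon G+o(\varepsilon)$ uniformly, for a fixed bounded $G$. Let $T=T_n\to\infty$ with $T=O(1/\varepsilon)$. Then*

- *(i) $u_0A^Q_{0,T}=e^{c(G)\varepsilon T}u_T+o_P(1)$;*
- *(ii) $\lambda A^Q_{0,T}=m_{0,\lfloor\sqrt T\rfloor}\,e^{c(G)\varepsilon T}u_T+o_P(1)$;*
- *(iii) $\|1A^Q_{0,T}\|\le We^{c(G)\varepsilon T}+o_P(1)$, where $\mathbb EW$ is bounded by the constant of Lemma B.1.*

*By stationarity, the same holds on any shifted time interval.*

*Proof.* (i) Cut $[0,T]$ into $J$ blocks whose lengths differ by at most one, with $J$ fixed. On a block $[s,s+L]$,

$$u_sA^Q_{s,s+L}-u_{s+L}=\sum_{t=s}^{s+L-1}u_tA^{Q-p}_tA^Q_{t+1,s+L}.$$

On the right, replace $Q-p$ by $\varepsilon G$ and $A^Q$ by $A$. By (9), the change has mean norm $O((\varepsilon L)^2)+o(1)$. By Lemma B.2, what remains is $c(G)\varepsilon L\,u_{s+L}+o_P(1)$.

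Thus $u_sA^Q_{s,s+L}-e^{c(G)\varepsilon L}u_{s+L}$ is the sum of two $\mathcal F_{s+L}$-measurable functions. One has mean norm $O(J^{-2})+o(1)$, and the other is $o_P(1)$. Telescope over the blocks and use (9). The error in (i) is then a function of mean norm $O(1/J)+o(1)$, plus $o_P(1)$. Since $J$ is arbitrary, (i) follows.

(ii) Let $L=\lfloor\sqrt T\rfloor$, so that $L\to\infty$ and $\varepsilon L\to0$. By (9), (11) and (7), $\lambda A^Q_{0,L}=m_{0,L}u_L+o_P(1)$. Apply (i) on $[L,T]$.

(iii) Choose $j,L'\to\infty$ with $jk+L'\le L$. Lemma B.1, (7) and (9) give $1A^Q_{0,L}\le Wu_L+o_P(1)$. Apply (i) on $[L,T]$ again. ∎

### B.3. The particle errors

Define

$$\hat\nu_t=\frac1{nD_n(y_t)}\sum_iK^y\Big(\frac{y_t-\tilde y^i_t}{b_n}\Big)\delta_{\tilde x^i_t},\qquad\Lambda_{s,t}=\prod_{j=s}^{t-1}\frac{\hat\nu_j(1)}{\ell_j}.$$

Write $\hat\nu_tQ=\int\hat\nu_t(dx)Q(x,\cdot)$. By (2), $\hat\nu_t(1)\,u^n_{t+1}=\hat\nu_tQ_n$. This also holds when $\hat\nu_t=0$.

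Let $U\sim\nu$ be independent of everything else. Let $\mathcal G_t$ be generated by $\mathcal F_t$, by $U$ and by the whole trajectory of the system. Given $\mathcal G_t$, the measure $\hat\nu_t$ is an average of $n$ i.i.d. terms with mean $u^n_t\nu^n_{y_t}$. Therefore
$$\mathbb E[\hat\nu_t(1)/\ell_t\mid\mathcal F_t]\le\int\nu^n_y(u^n_t)\,\varphi(dy)\le1+\kappa\omega_n.$$
Since $\omega_n=o(\varepsilon)$,

$$\mathbb E\Lambda_{s,t}\le2\quad\text{for large }n,\text{ if }t-s=O(1/\varepsilon). \tag{15}$$

We measure errors with the function $\Phi(N,B)=(N-B)^2/(N+B)$, for $N,B\ge0$, with $\Phi(0,0)=0$. Adding the same positive number to $N$ and $B$ does not increase it. Since $\Phi=N-3B+4B^2/(N+B)$, it is 3-Lipschitz in $N$. If $N\ge0$ is random with mean $\bar N>0$ and $B>0$ is fixed, then

$$\mathbb E\Phi(N,B)-\Phi(\bar N,B)=\mathbb E\,\frac{4B^2(N-\bar N)^2}{(N+B)(\bar N+B)^2}\le\min\Big(\frac{\operatorname{Var}N}{\bar N},\,6\bar N\Big). \tag{16}$$

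The first bound uses $4B\bar N\le(\bar N+B)^2$, and the second uses the Lipschitz property. The left side is zero if $B=0$ or $\bar N=0$.

Fix $1\le s<T$. Let $Q$ be a kernel with $0\le Q\le Q_n$ that is $\beta$-Hölder in its first argument with constant $\kappa$. Let $\chi$ be either of the two positive linear functionals
$$\chi(v)=v(U),\qquad\chi(v)=v(x_T)/u_T(x_T).$$
Both satisfy $\mathbb E[\chi(v)\mid\mathcal F_T]\le\|v\|$ for $\mathcal F_T$-measurable $v\ge0$. For $s\le t\le T$, put $\Lambda_t=\Lambda_{s,t}$ and

$$\chi_t(v)=\chi(vA^Q_{t,T}),\qquad N_t=\Lambda_t\chi_t(u^n_t),\qquad B_t=N_s+\sum_{j=s}^{t-1}\frac{\Lambda_j}{\ell_j}\chi_{j+1}\big(\hat\nu_j(Q_n-Q)\big).$$

Both $N_t$ and $B_t$ are $\mathcal G_t$-measurable, and $B_t$ is nondecreasing.

**LEMMA B.4 (one step).** *There are $\mathcal G_t$-measurable variables $e_t\ge0$, with $\mathbb E[e_t\mid\mathcal F_t]\le C\omega_n$, such that for $s\le t<T$*

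$$\mathbb E[\Phi(N_{t+1},B_{t+1})\mid\mathcal G_t]\le\Phi(N_t,B_t)+\Lambda_te_t.$$

*Proof.* Put $N'=\Lambda_t\chi_{t+1}(\hat\nu_tQ)/\ell_t$ and $H=\Lambda_t\chi_{t+1}(1)/\ell_t$. We have $N_{t+1}-N'=B_{t+1}-B_t\ge0$, so $\Phi(N_{t+1},B_{t+1})\le\Phi(N',B_t)$.

Given $\mathcal G_t$, the variable $N'$ is an average of $n$ i.i.d. terms with values in $[0,CH/D_n(y_t)]$. Its mean $\bar N$ is at most $\kappa^2H$, and its variance is at most $CH\bar N/(nD_n(y_t))$.

The functions $x\mapsto u^n_t(x)Q(x,x')$ are uniformly bounded and uniformly Hölder. Hence $|\bar N-N_t|\le CH\|\nu^n_{y_t}-\nu_{y_t}\|_*$. By (16) and the Lipschitz property, the stated inequality holds with
$$e_t=C\chi_{t+1}(1)\,\omega_n(y_t)/\ell_t.$$
Finally, $\mathbb E[\chi_{t+1}(1)\mid\mathcal F_{t+1}]\le1$ by (9), and $\mathbb E[\omega_n(y_t)/\ell_t\mid\mathcal F_t]\le\omega_n$. ∎

**LEMMA B.5 (one block).** *For any sequences $1\le s\le T$ with $T-s=O(1/\varepsilon)$,*

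$$\mathbb E\|\Lambda_{s,T}\,u^n_T-u^n_sA^n_{s,T}\|\to0.$$

*Proof.* We may assume $s<T$. Take $Q=Q_n$ and $\chi(v)=v(U)$. Then $B_T=N_s$, and the quantity to be bounded is $\mathbb E|N_T-B_T|$. By Lemma B.4 and (15), $\mathbb E\Phi(N_T,B_T)\le C(T-s)\omega_n\to0$. Also $\mathbb E(N_T+B_T)\le3$. The Cauchy–Schwarz inequality concludes. ∎

Lemma B.5 bounds an unnormalized error. It is useful only if the particles have not lost the signal at time $s$. The next lemma provides this, uniformly in time.

**LEMMA B.6 (recovery).** *Let $\varrho_T=u^n_T(x_T)/u_T(x_T)$. Then*

$$\lim_{\theta\to0}\ \limsup_{n\to\infty}\ \sup_{T\ge1/\varepsilon}\mathbb P(\varrho_T<\theta)=0.$$

*Proof.* Fix $0<\tau\le\frac12$ and let $s=T-\lfloor\tau/\varepsilon\rfloor$, so that $s\ge2$. Take $\chi(v)=v(x_T)/u_T(x_T)$ and

$$Q=Q'_n:=\min(p,\,Q_n-\varepsilon r).$$

By Lemma A.2, $0\le Q'_n\le p$ and $\|Q'_n-p\|_\infty\le C\varepsilon$. Hence $\mathbb E(1-\Pi^{Q'_n}_{i,j})\le C\varepsilon(j-i)$, and

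$$\mathbb P\big(\Pi^{Q'_n}_{i,j}<\tfrac12\big)\le C\varepsilon(j-i)\qquad(i\le j). \tag{17}$$

Write $\Pi=\Pi^{Q'_n}_{s,T}$ and $\mathcal H=\mathcal F_T\vee\sigma(x_T)$. All estimates below are uniform in $T$.

*Step 1: a lower bound for $B_t$.* We have $u^n_s\ge\varepsilon r$ and $Q_n-Q\ge\varepsilon r$. Therefore $B_t\ge\varepsilon\sum_{j=s}^t\Lambda_j\chi_j(r)$. Using $r\ge ru_j/\kappa$, formula (10) and $\Pi^Q_{j,T}\ge\Pi$, we get

$$B_t\ge\frac\varepsilon\kappa\,\mathbb E\Big[\Pi\sum_{j=s}^t\Lambda_j\,r(x_j)\ \Big|\ \mathcal H\Big]. \tag{18}$$

*Step 2: the errors are small relative to $B_t$.* Put $\Sigma_t=\sum_{j=s}^t\Lambda_j\ge1$ and

$$\Xi=\sum_{t=s}^T\frac{\Lambda_t}{\Sigma_t}\,r(x_t)^{-\gamma},\qquad\Xi'=\sum_{t=s}^{T-1}\frac{\Lambda_t}{\Sigma_t}\,e_t.$$

The ratios $\Lambda_t/\Sigma_t$ are $\mathcal F_t$-measurable, and their sum is at most $1+\log\Sigma_T$. By (15), this sum has mean at most $C|\log\varepsilon|$. Lemma A.2(b) gives $u_t\le Cr^\gamma$, so $\mathbb E[r(x_t)^{-\gamma}\mid\mathcal F_t]\le C$. Consequently

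$$\mathbb E\Xi\le C|\log\varepsilon|,\qquad\mathbb E\Xi'\le C\omega_n|\log\varepsilon|.$$

By Jensen's inequality, for every $t\le T$,

$$\frac1{\Sigma_t}\sum_{j=s}^t\Lambda_jr(x_j)\ge\Big(\frac1{\Sigma_t}\sum_{j=s}^t\Lambda_jr(x_j)^{-\gamma}\Big)^{-1/\gamma}\ge\Xi^{-1/\gamma}.$$

So (18) yields $B_t\ge\varepsilon\Theta\Sigma_t/\kappa$, where $\Theta=\mathbb E[\Pi\,\Xi^{-1/\gamma}\mid\mathcal H]$.

Since $1+1/\gamma=2+d/\beta$, condition (4) lets us choose numbers $L_n$ with
$$L_n/|\log\varepsilon|\to\infty,\qquad\sigma_n:=4\kappa\,\omega_nL_n^{1+1/\gamma}/\varepsilon\to0.$$
Apply Markov's inequality, (17) and (12). Outside an event of probability at most $C\tau+o(1)$, we have $\Theta\ge\frac14L_n^{-1/\gamma}$ and $\Xi'\le\omega_nL_n$. These two inequalities imply

$$B_s>0,\qquad\sum_{t=s}^{T-1}\frac{\Lambda_te_t}{B_t}\le\frac{\kappa\,\Xi'}{\varepsilon\Theta}\le\sigma_n. \tag{19}$$

*Step 3: $N_T$ is comparable to $B_T$.* On the $\mathcal G_s$-event $\{B_s>0\}$, put $Z_t=\Phi(N_t,B_t)/B_t$. Then $Z_s=0$. Since $B_t$ is nondecreasing, Lemma B.4 gives
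$$\mathbb E[Z_{t+1}\mid\mathcal G_t]\le Z_t+\Lambda_te_t/B_t.$$
Stop at the first $t$ with $\sum_{j=s}^t\Lambda_je_j/B_j>\sigma_n$, or at $T$ if there is none. The stopped variable has mean at most $\sigma_n$. So the probability that (19) holds and $Z_T\ge\frac16$ is at most $6\sigma_n$. Moreover, $Z_T<\frac16$ implies $N_T>B_T/2$.

*Step 4: normalization.* We have $N_T=\Lambda_T\varrho_T$. By the previous steps and (18), outside an event of probability at most $C\tau+o(1)$,

$$\varrho_T\ge\frac\tau{2\kappa}\,\mathbb E\Big[\frac1{T-s+1}\sum_{j=s}^T\frac{\Pi\,r(x_j)}{\max(1,\Lambda_{j,T})}\ \Big|\ \mathcal H\Big].$$

The variable $r(x_j)$ is almost surely positive and has a fixed law. By (15) and (17), there is $\theta'>0$, independent of $n$, $T$ and $j$, such that each summand is below $\theta'$ with probability at most $C\tau$. By (12),
$$\mathbb P(\varrho_T<\tau\theta'/4\kappa)\le C\tau+o(1).$$
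The constant $C$ does not depend on $\tau$, and $\tau$ is arbitrarily small. ∎

### B.4. Long times

**PROPOSITION B.7.** *Whatever the initial law of the algorithm,*

$$\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \sup_{t\ge\tau/\varepsilon}\mathbb E\|u^n_t-u_t\|=0.$$

*Proof.* Fix $\tau\ge1$ and any sequence $t=t_n\ge(\tau+1)/\varepsilon$. Put $s=t-\lfloor\tau/\varepsilon\rfloor$, $v=u^n_s$ and $V=vA^n_{s,t}$. By Lemma B.5,

$$\Lambda_{s,t}\,u^n_t=V+o_P(1). \tag{20}$$

Let $\tilde Q_n(x,x')=Q_n(x,x')-c_0\varepsilon\lambda(x')$ and $\tilde A=A^{\tilde Q_n}$. By Lemma A.2, this kernel is sub-Markov and $\tilde Q_n\ge Q'_n$. Proposition B.3 applies to $Q_n$ and to $\tilde Q_n$, with the respective exponents

$$c=c(G_0),\qquad\tilde c=c-c_0\,c(\lambda)<c.$$

For $w\ge0$ we have $wA^n_j=w\tilde A_j+c_0\varepsilon\|wA^n_j\|\lambda$. Expand the product $A^n_{s,t}$ according to the last use of the rank-one term, and then according to its first use. This gives

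$$V=v\tilde A_{s,t}+V',\qquad V':=c_0\varepsilon\sum_{j=s+1}^t\|vA^n_{s,j}\|\,\lambda\tilde A_{j,t}, \tag{21}$$

$$V\ge c_0\varepsilon\sum_{j=s+1}^t\|v\tilde A_{s,j}\|\,\lambda A^n_{j,t}. \tag{22}$$

*Step 1: the first term of (21).* Since $v\le\kappa$, Proposition B.3(iii) gives
$$\|v\tilde A_{s,t}\|\le\kappa We^{\tilde c\tau}+o_P(1),$$
with $\mathbb EW\le C$ independently of $\tau$.

*Step 2: $V'$ is asymptotically a multiple of $u_t$.* Cut $\{s+1,\dots,t\}$ into $J$ blocks whose lengths differ by at most one. Let $s_i$ be the last element of block $i$. For $j$ in that block, write $\lambda\tilde A_{j,t}=\lambda\tilde A_{j,s_i}\tilde A_{s_i,t}$, and replace $\lambda\tilde A_{j,s_i}$ by $\lambda A_{j,s_i}=m_{j,s_i}u_{j,s_i}$. By (9), the total change in $V'$ has mean norm at most $C\tau^2/J$.

Let
$$M_i=c_0\varepsilon\sum_{j\in\text{block }i}\|vA^n_{s,j}\|\,m_{j,s_i},\qquad\text{so that}\quad\mathbb EM_i\le c_0\tau.$$
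Next replace each $u_{j,s_i}$ by $u_{s_i}$. Before $\tilde A_{s_i,t}$ is applied, the change in block $i$ has norm at most $M_i\Delta_{s_i}(L)$ plus a variable of mean at most $2c_0\varepsilon L$. With $L=\lfloor\varepsilon^{-1/2}\rfloor$, this is $o_P(1)$.

We are left with $\sum_iM_iu_{s_i}\tilde A_{s_i,t}$. By Proposition B.3(i), this is a nonnegative multiple of $u_t$ plus $o_P(1)$. Since $J$ is arbitrary,
$$\inf_{m\ge0}\|V'-mu_t\|=o_P(1).$$

*Step 3: a lower bound for $\|V\|$.* Let $\zeta>0$. Choose $\tau_0\le\frac12$ so that the bound (17) is at most $\zeta$ on intervals of length at most $\tau_0/\varepsilon$. For $s<j\le s+\tau_0/\varepsilon$, formula (10) gives

$$\|v\tilde A_{s,j}\|\ge\|vA^{Q'_n}_{s,j}\|\ge\mathbb E\big[\varrho_s\,\Pi^{Q'_n}_{s,j}\mid\mathcal F_j\big].$$

Since $s\ge1/\varepsilon$, Lemma B.6 and (12) give $\theta_1>0$ with $\mathbb P(\|v\tilde A_{s,j}\|<\theta_1)\le4\zeta+o(1)$.

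For the same $j$ we have $e^{c\varepsilon(t-j)}\ge e^{c\tau-|c|}$. Proposition B.3(ii) and (14) therefore give $\theta_2>0$ with $\mathbb P(\|\lambda A^n_{j,t}\|<\theta_2e^{c\tau})\le\zeta+o(1)$. This holds along every sequence $j=j_n$, hence uniformly in $j$.

Keep only these $j$ in (22) and apply (12). We obtain
$$\mathbb P(\|V\|<\theta e^{c\tau})\le10\zeta+o(1).$$
The numbers $\tau_0,\theta_1,\theta_2$, and hence $\theta>0$, depend on $\zeta$ but not on $\tau$.

*Step 4: conclusion.* By (20), (13) and Steps 1 and 2,

$$\Lambda_{s,t}\|u^n_t-u_t\|\le2\kappa We^{\tilde c\tau}+o_P(1),\qquad\Lambda_{s,t}=\|V\|+o_P(1).$$

Since $\|u^n_t-u_t\|\le2$, Step 3 yields

$$\limsup_{n\to\infty}\mathbb E\|u^n_t-u_t\|\le20\zeta+C\theta^{-1}e^{-(c-\tilde c)\tau}.$$

The sequence $t_n$ was arbitrary. Let $\tau\to\infty$ and then $\zeta\to0$. ∎

### B.5. Proofs of Theorems 3.1–3.4

We first pass from the predictor to the filter.

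**LEMMA B.8.** *Let the system and the algorithm have arbitrary initial laws. Let $t=t_n$ satisfy $\mathbb E\|u^n_t-\bar u_t\|\to0$. Then $\mathbb E\|p^n_t-\pi_t\|_*\to0$. Under the additional assumptions of Theorem 3.2, the convergence holds in total variation.*

*Proof.* Put $\bar\ell=\nu_{y_t}(\bar u_t)$, so that $\pi_t=\bar u_t\nu_{y_t}/\bar\ell$. Given $y_{1:t-1}$ and the earlier random numbers, $y_t$ has $\varphi$-density $y\mapsto\nu_y(\bar u_t)$. So division by $\bar\ell$ bounds expectations over $y_t$ by integrals against $\varphi$.

Let $\psi$ be a test function in the definition of $\|\cdot\|_*$. Given this past and $y_t=y$, the mean absolute deviation of $\hat\nu_t(\psi)$ is at most $C\min(1,(nD_n(y))^{-1/2})$. Adding the bias and the predictor error gives

$$\mathbb E\,|\hat\nu_t(\psi)/\bar\ell-\pi_t(\psi)|\le C(\sqrt{\omega_n}+\omega_n)+\mathbb E\|u^n_t-\bar u_t\|\to0.$$

Let $\hat\pi=\sum_iw^i_t\delta_{\tilde x^i_t}$. Since $\hat\nu_t=\hat\nu_t(1)\hat\pi$,
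$$|\hat\pi(\psi)-\pi_t(\psi)|\le|\hat\nu_t(\psi)/\bar\ell-\pi_t(\psi)|+|\hat\nu_t(1)/\bar\ell-1|.$$
The test functions restricted to $S$ form a compact set for the uniform norm, so $\mathbb E\|\hat\pi-\pi_t\|_*\to0$. Also $\|p^n_t-\hat\pi\|_*\le\int\min(2,|a_nz|^\beta)K^x(z)\,dz\to0$. This proves the first claim.

For the second, write $K=K^x_{a_n}$. As in (13), the total variation error is at most $2\|K*\hat\nu_t-\bar u_t\nu_{y_t}\|_{TV}/\bar\ell$. It is therefore enough to show that the $\varphi$-integral of the mean of each of the following terms tends to zero, where $\hat\nu_t$ is computed with $y_t=y$:

$$\|K*(\hat\nu_t-u^n_t\nu^n_y)\|_{TV},\qquad\kappa\|\nu^n_y-\nu_y\|_{TV},\qquad\nu_y(|u^n_t-\bar u_t|),\qquad\|K*(\bar u_t\nu_y)-\bar u_t\nu_y\|_{TV}.$$

For the first term, let $\bar K(x)=\sup_{z\in S}K(x-z)$. By (K1), $\int\bar K\le Ca_n^{-d}$. The conditional variance of $K*\hat\nu_t(x)$ is at most $C\bar K(x)/(nD_n(y))$ times its conditional mean. By Cauchy–Schwarz, the term has mean at most $C\min(1,(na_n^dD_n(y))^{-1/2})$. Lemma A.1(a) applies with $N_n=na_n^d$.

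The second term is covered by Lemma A.1(b). The third integrates to $\|u^n_t-\bar u_t\|$.

For the fourth, fix $y$ with $\nu_y\ll\nu$. The densities of all possible measures $\bar u_t\nu_y$ lie in one compact subset of $L_1(\mathbb R^d)$. Convolution by $K$ converges to the identity uniformly on that set. The term is at most $2\kappa$, so dominated convergence applies. ∎

*Proof of Theorem 3.3.* Here $\bar u_t=u_{1,t}$, and $\mathbb E\|u_{1,t}-u_t\|\to0$ by (7). Let $t_n$ be any sequence with $\varepsilon t_n\to\infty$. Proposition B.7 gives $\mathbb E\|u^n_{t_n}-\bar u_{t_n}\|\to0$, and Lemma B.8 gives $\mathbb E\|p^n_{t_n}-\pi_{t_n}\|_*\to0$. The same holds along subsequences of $n$, which is equivalent to the statement. ∎

*Proof of Theorem 3.4.* The system started from $\pi_0$ is realized by $\mathbb P'=\frac{d\pi_0}{d\lambda}(x_0)\cdot\mathbb P$, with expectation $\mathbb E'$. Since $\mathbb P'\ll\mathbb P$, convergence and boundedness in probability pass from $\mathbb P$ to $\mathbb P'$. So does Proposition B.7, because its errors are bounded by 2. By (7), the condition of the theorem is equivalent to

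$$\mathbb E'\|\bar u_t-u_t\|\to0. \tag{23}$$

*Necessity.* For every $n$,

$$\limsup_t\mathbb E'\|\bar u_t-u_t\|\le\sup_t\mathbb E'\|\bar u_t-u^n_t\|+\limsup_t\mathbb E'\|u^n_t-u_t\|.$$

If (5) holds, the right side tends to zero as $n\to\infty$, by Proposition B.7.

*Sufficiency.* Assume (23). By Lemma B.8, it suffices to show that $\mathbb E'\|u^n_t-\bar u_t\|\to0$ for every sequence $t=t_n$. After passing to a subsequence, we may assume that either $\varepsilon t\to\infty$ or $t=O(1/\varepsilon)$. The first case follows from Proposition B.7 and (23).

In the second case we use $u^n_1=\bar u_1$. Lemma B.5 gives

$$\Lambda_{1,t}\,u^n_t=\bar u_1A^n_{1,t}+o_P(1). \tag{24}$$

By Bayes' formula, $\bar u_1A_{1,j}=\bar m_j\bar u_j$ holds $\mathbb P'$-almost surely, where $\bar m_j=\|\bar u_1A_{1,j}\|$. The variables $\bar m_j$ are bounded in probability, by (9).

They are also bounded away from zero in $\mathbb P'$-probability. Indeed, (10) gives $\bar m_j\ge\kappa^{-1}\mathbb E[\bar u_1(x_1)\mid\mathcal F_j]$, so $\mathbb E[\bar u_1(x_1)1_{\{\bar m_j<\theta\}}]\le\kappa\theta$. Since $\bar u_1(x_1)>0$ holds $\mathbb P'$-almost surely, $\mathbb P'$ is absolutely continuous with respect to $\bar u_1(x_1)\cdot\mathbb P$. Hence $\sup_j\mathbb P'(\bar m_j<\theta)\to0$ as $\theta\to0$.

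If $t$ stays bounded, (9) shows that the right side of (24) is $\bar m_t\bar u_t+o_{P'}(1)$.

If $t\to\infty$, put $L=\lfloor\sqrt t\rfloor$. By (9) and (23), $\bar u_1A^n_{1,L}=\bar m_Lu_L+o_{P'}(1)$. By (9) again, $A^n_{L,t}$ multiplies the norm of this error by a factor that is bounded in probability. Proposition B.3(i) and (23) then show that the right side of (24) is
$$\bar m_L\,e^{c(G_0)\varepsilon(t-L)}\,\bar u_t+o_{P'}(1).$$

In both cases the coefficient of $\bar u_t$ is bounded away from zero in $\mathbb P'$-probability, and (13) concludes. ∎

*Proof of Theorems 3.1 and 3.2.* If $\pi_0=\lambda$, then $\bar u_t=u_{1,t}$, so Theorem 3.4 gives (5). The second part of Lemma B.8, applied along arbitrary sequences $t_n$, gives Theorem 3.2. ∎

### B.6. Proof of Theorem 4.1

Put
$$M_t=\sum_iw^i_t\,\mathrm{sign}\,\tilde z^i_t,\qquad\mu_t=\int\mathsf s(z)\,p^n_t(dx),\qquad v_t=\mathbb EM_t^2.$$
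The function $\mathsf s/2$ is a test function for $\|\cdot\|_*$, and $\pi_t(\mathsf s)=0$. A displacement of size at most $\frac12$ does not change $\mathsf s(\tilde z^i_t)$. Hence

$$|\mu_t|\le2\|p^n_t-\pi_t\|_*,\qquad|\mu_t-M_t|\le2j_n. \tag{25}$$

At step $t+1$ we have $\tilde z^i_{t+1}=\xi^i\sigma^i$. Given the past, the signs $\sigma^i$ are i.i.d. with mean $\mu_t$. They are independent of $y_{t+1}$ and of the noises $(\xi^i,\xi''^i)$. These last variables are independent of the past and determine the weights.

Let $N$ be the number of particles with a nonzero kernel value. By (K2), given $y_{t+1}$, it is binomial with success probability between $b_n^q/C$ and $Cb_n^q$. For large $n$ it follows that

$$\mathbb P(N=0)\le e^{-nb_n^q/C},\qquad\mathbb E\frac{1_{\{N\ge1\}}}N\ge\frac{\mathbb P(N\ge1)^2}{\mathbb EN}\ge k_n:=\frac1{2Cnb_n^q}.$$

In particular $\mathbb P(N=0)=o(k_n)$.

Suppose that $N\ge1$ and $b_n<1$. The intervals $[1,2]$ and $[3,4]$ are at distance one, so all weighted particles have the same sign of $\xi^i$. Given the past and the weights, $M_{t+1}^2$ then has mean

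$$\mu_t^2+(1-\mu_t^2)\sum_i(w^i_{t+1})^2\ \ge\ \mu_t^2+(1-\mu_t^2)/N.$$

By (25), $\mathbb E\mu_t^2\ge v_t-4j_n\sqrt{v_t}$. Therefore, uniformly in $t$,

$$v_{t+1}\ge v_t+k_n(1-v_t)-4j_n\sqrt{v_t}-o(k_n). \tag{26}$$

(i) Let $\bar v=\sup_tv_t$. The sequence $v_t$ is bounded, so averaging (26) over $t$ gives
$$1-\bar v\le4(j_n/k_n)\sqrt{\bar v}+o(1).$$
Suppose that $nb_n^qj_n$ is bounded along a subsequence. Along it, $j_n\to0$ and $j_n/k_n$ is bounded. Time-uniform convergence and (25) then force $\bar v\to0$, which contradicts the last inequality.

(ii) By (26), $1-v_{t+1}\le(1-k_n)(1-v_t)+4j_n+o(k_n)$. Hence
$$\limsup_t\,(1-v_t)\le4j_n/k_n+o(1)\to0.$$
Finally, $|M_t|\le1$ and (25) give $\mathbb E\|p^n_t-\pi_t\|_*\ge v_t/2-j_n$. ∎
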